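# Exact Primal-Dual Algorithms for Separable Piecewise Linear-Quadratic Optimization: Complexity Independent of the Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $g$ and $h$ be separable convex piecewise linear-quadratic functions, given by their pieces. We show that $g(x)+h(Lx)$ can be minimized exactly with a number of arithmetic operations that is bounded independently of all slopes, curvatures and breakpoints. The bound is polynomial in the number of pieces and in the logarithm of a given upper bound on a condition number of $L$. For rational data the algorithm runs in polynomial space. It is therefore strongly polynomial for integer matrices whose entries have polynomially many bits, and in particular for totally unimodular matrices. This extends Tardos's theorem from linear to separable quadratic costs, and Végh's theorem on quadratic flows from networks to all such matrices. A matrix-free version uses restarted primal-dual iterations and conjugate gradients. In exact arithmetic it terminates after a number of steps polynomial in the number of pieces and in the condition bound itself.

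## 1 Introduction

The subject of this paper is the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ g(x)+h(Lx)=\sum_{i=1}^n g_i(x_i)+\sum_{j=1}^r h_j\big((Lx)_j\big), \tag{1}$$

where $L\in\mathbb R^{r\times n}$ and the univariate functions $g_i,h_j$ are convex and piecewise linear-quadratic (PLQ). This is the PLQ case of monotropic programming [15]. It covers linear programs, traffic assignment with piecewise affine delays, and regression with $\ell_1$, Huber or hinge terms. A nonseparable quadratic term $\sum_k d_k\langle a_k,x\rangle^2$ with $d_k\ge0$ is included by appending the rows $a_k^\top$ to $L$.

Latafat and Patrinos [13] proved that a whole family of primal-dual algorithms converges linearly on PLQ problems. The rate comes from a modulus of metric subregularity, which cannot be bounded in terms of $L$. For example, let $L=1$, $h=0$ and $g(x)=\frac q2x^2$. The Chambolle–Pock member [2] of the family reduces to $x^{k+1}=x^k/(1+\gamma q)$, which never terminates and is arbitrarily slow for small $q$. We ask whether the PLQ structure allows an *exact* solution after an amount of work that is *independent of the numbers defining the costs*.

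For linear programs the answer is Tardos's theorem [18]. Vavasis and Ye [20] extended it to real matrices, and Dadush, Natura and Végh [4] obtained such a bound from black-box approximate solvers. First-order methods that approximately solve linear programs with well-conditioned matrices are analyzed in [3, 10].

Less is known for quadratic costs.

- The extension of Tardos's method by Granot and Skorin-Kapov [7] removes the dependence on the linear terms, but not on the quadratic coefficients.
- The bound in [6] for minimum-norm points depends on a condition number of the matrix defining the quadratic.
- Proximity scaling [12] treats arbitrary separable convex costs, but its running time depends on the accuracy and on the magnitude of the data.
- Végh [21] removed all dependence on the costs for single-commodity network flows, answering a question of Hochbaum [11].

To our knowledge, the corresponding statement was not known for general totally unimodular matrices or for multicommodity flows. Theorem 2.1 gives a cost-independent bound for every matrix $L$.

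The proof builds on several earlier ideas. Eliminating constraints by proximity is due to Tardos. Our outer loop follows Végh in computing a trial point and estimating its error, and the use of nested loops around an approximate solver follows [4].

Two further ingredients deal with curvatures of widely different sizes. The first is a two-sided error bound computed from linear programs in which the curvatures never enter the constraint matrix (Lemma 3.3). The second is a dichotomy: after one approximate solve, either some variable is provably at a bound, or the variable of largest curvature is known accurately enough to be frozen (Lemma 4.1).

Section 2 states the result, the algorithms and some special cases. Section 3 proves the error bounds, and Section 4 contains the complexity analysis.

### Notation and Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $d(\cdot,X)$ for the distance to $X$, and $\iota_X$ for the indicator of $X$. The subvector of $y$ indexed by $S$ is $y_S$, and $A_B$ is the submatrix of $A$ with columns in $B$. The symbols $\partial$, $\mathrm{prox}$, ${}^*$ and $\square$ denote the subdifferential, proximal mapping, conjugate and infimal convolution. A maximum over an empty index set is zero. A vector $z$ *conforms* to $y$ if $z_iy_i>0$ whenever $z_i\ne0$.

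An *operation* is an addition, subtraction, multiplication, division or comparison. An algorithm is *strongly polynomial* if its number of operations is polynomial in the number of input entries and, on rational input, all numbers it produces have polynomial bit size.

We use the classical condition number [17, 19]

$$\bar\chi(L)=\max\big\{\|B^{-1}[L,\,-I]\| : B\text{ is a nonsingular } r\times r \text{ submatrix of }[L,\,-I]\big\}.$$

If $L$ is integral and its subdeterminants are at most $\Delta\ge1$ in absolute value, Cramer's rule gives $\bar\chi(L)\le(n+r)\Delta$. For rational $L$, Cramer's rule and Hadamard's inequality give an explicit upper bound whose logarithm is polynomial in the bit size of $L$.

## 2 A Framework for Exact Primal-Dual Algorithms

**Assumption I.**

*(i) Each $g_i$ and $h_j$ is proper, closed and convex. It is given by a list of consecutive closed intervals, called pieces, whose union is its domain, together with a polynomial of degree at most two on each piece. The total number of pieces is $N\ge n+r$, where $n,r\ge1$.*

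*(ii) An integer $\chi_0\ge\bar\chi(L)$ is given.*

A primal-dual solution is a pair $(x^\star,u^\star)$ with

$$-L^\top u^\star\in\partial g(x^\star),\qquad u^\star\in\partial h(Lx^\star). \tag{2}$$

**Theorem 2.1.** *Under Assumption I, one can decide whether (1) has a solution and, if it does, compute an exact solution of (2), with the following guarantees.*

*(i) The number of operations is bounded by a polynomial in $N$ and $\log\chi_0$.*

*(ii) For rational data, the algorithm in (i) produces only numbers whose bit size is polynomial in that of the input.*

*(iii) A second implementation, in exact arithmetic, accesses $L$ only through products with $L$ and $L^\top$ and stores $O(N)$ numbers. Its numbers of products and of other operations are bounded by a polynomial in $N$ and $\chi_0$.*

*These polynomials do not depend on $g$, $h$ or $L$.*

The proof is completed in Section 4. We first introduce one variable for each piece.

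Let $p$ be one of the univariate costs, with pieces $I_1,\dots,I_m$. Fix $t_0\in\operatorname{dom}p$ and let $t_k$ be the point of $I_k$ nearest to $t_0$. Put $p_k(s)=p(t_k+s)-p(t_k)$ for $s\in I_k-t_k$, and $p_k(s)=+\infty$ otherwise. Then

$$p(t_0+\cdot)-p(t_0)=p_1\,\square\cdots\square\,p_m .$$

Indeed, the two domains agree. For $t\in\operatorname{dom}p$, let $t_k+s_k$ be the point of $I_k$ nearest to $t$. Then $\sum s_k=t-t_0$ and $\sum p_k(s_k)=p(t)-p(t_0)$. This splitting is optimal because any element of $\partial p(t)$ belongs to every $\partial p_k(s_k)$. Conversely, as for any infimal convolution, a common subgradient of the $p_k$ at points $s_k$ is a subgradient of $p$ at $t_0+\sum s_k$.

Applying this to each coordinate of $(x,Lx)$ turns (1) into

$$\underset{y\in\mathbb R^N}{\text{minimize}}\ \ \varphi(y)=\tfrac12\langle y,Qy\rangle+\langle c,y\rangle\quad\text{subject to}\quad Ay=b,\ \ \alpha\le y\le\beta. \tag{3}$$

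Here $Q=\operatorname{diag}(q)$ with $q\ge0$, and the bounds may be infinite. The matrix is $A=[L,-I]E$, where $E$ adds up the variables belonging to each coordinate. Since $\|E\|\le\sqrt N$, the following holds with $\chi=N\chi_0$:

$$\begin{gathered}A\text{ has fewer rows than columns and contains } I\text{ or }-I\text{ as a column submatrix},\\ \|A_B^{-1}A\|\le\chi\ \text{ whenever }A_B\text{ is nonsingular}.\end{gathered} \tag{4}$$

The analysis uses only (4). It implies $\|A\|\le\chi$ and $AA^\top\succeq I$, and hence $d(y,\ker A)\le\|Ay\|$.

Let $\psi=\varphi+\iota_{[\alpha,\beta]}$, and let $K$ be the recession cone of the box $[\alpha,\beta]$. By [14, Thm. 27.3], a feasible problem (3) has a solution if and only if

$$\langle c,z\rangle\ge0\quad\text{for all }z\in K\cap\ker A\cap\ker Q. \tag{5}$$

Denote the solution set by $Y^\star$. Since the constraints are polyhedral, the multiplier set

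$$V^\star=\partial\psi(y^\star)\cap\operatorname{ran}A^\top$$

is nonempty for $y^\star\in Y^\star$, and it does not depend on the choice of $y^\star$. Any $y^\star\in Y^\star$ and $-A^\top u^\star\in V^\star$ yield a solution of (2).

The framework calls an approximate solver at one fixed relative accuracy. Set

$$\varepsilon=\frac1{12N^2\chi^4},\qquad \eta=\frac{\varepsilon}{150N^2\chi^3}. \tag{6}$$

**Assumption II** (Approximate solver)**.** *A routine $\mathrm{APPROX}(y^\circ,v^\circ,R,D)$ is available for solvable problems (3). Whenever $R,D>0$, $v^\circ\in\operatorname{ran}A^\top$, $d(y^\circ,Y^\star)\le R$ and $d(v^\circ,V^\star)\le D$, it returns $y$ and $v\in\partial\psi(y)$ with*

$$\|y-y^\circ\|\le4R,\qquad\|Ay-b\|\le\eta R,\qquad d(v,\operatorname{ran}A^\top)\le\eta D .$$

Two such routines are constructed in Section 4. Let $\Phi(y)$ be the largest of the numbers $|y_i-\alpha_i|$ and $|y_i-\beta_i|$, taken over the *finite* bounds. Algorithm 1 repeatedly deletes a bound that is inactive at some solution.

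---

**Algorithm 1** Deletion of inactive bounds

**Require:** a solvable problem (3).

**repeat**

1. Let $S$ be the set of indices having a finite bound, and choose one such bound $a_i$ for each $i\in S$. Among the minimizers of $\|Ay-b\|$ subject to $y_S=a_S$, compute one, $\hat y$, that minimizes $\varphi$.
2. For each $j$ with $q_j>0$, use Algorithm 1 to compute the value of the linear program
$$\nu_j=\max\{-\langle\nabla\varphi(\hat y),z\rangle : z\in K\cap\ker A,\ \|z\|_\infty\le1,\ z_i=0\text{ if }q_i>q_j\}. \tag{7}$$
3. Let $\tau=\max_{j:q_j>0}\nu_j/q_j$, and let $\omega$ be the largest finite width $\beta_i-\alpha_i$. Set
$$R=N\chi^2\big(\|A\hat y-b\|_1+\omega+\tau\big).$$
If $R=0$, **return** $\hat y$.
4. Obtain $y$ from Algorithm 2 with input $(\hat y,R)$, and delete a bound attaining $\Phi(y)$.

---

Problem (7) has the form (3), with the same matrix $A$ and with $Q=0$. Step 2 is empty for such a problem, so the recursion has depth one.

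---

**Algorithm 2** Primal refinement

**Require:** a private copy of (3), a point $y^\circ$, and $R>0$ with $d(y^\circ,Y^\star)\le R$.

**while** $F=\{i:\alpha_i<\beta_i\}$ is nonempty

1. Compute $v^\circ\in\operatorname{ran}A^\top$ minimizing $\|(\nabla\varphi(y^\circ)-v^\circ)_F\|$. Set
$$\rho=\|(\nabla\varphi(y^\circ)-v^\circ)_F\|_1,\qquad\bar q=\max_{i\in F}q_i,\qquad D=\rho+\bar qR .$$
2. If $D=0$, **return** the point $y$ produced by $\mathrm{APPROX}(y^\circ,v^\circ,2R,1)$.
3. Compute $(y,v)=\mathrm{APPROX}(y^\circ,v^\circ,2R,4\chi D)$, and set $\zeta=4\chi^2\eta D$.
4. Choose $j\in F$ with $|v_j-\nabla_j\varphi(y)|>\zeta$. If there is none, choose $j\in F$ with $q_j=\bar q$.
5. Replace $b$ by $Ay$, and replace both $\alpha_j$ and $\beta_j$ by $y_j$.

**return** $\alpha$

---

We record three special cases of Theorem 2.1.

> **Totally unimodular matrices.** One may take $\chi_0=n+r$. Problem (1) is then solvable in strongly polynomial time, and the matrix-free implementation uses $\mathrm{poly}(N)$ operations. Corollary 4.5 treats integer variables.

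> **Multicommodity flows.** Let $x$ contain the arc flows of all commodities, and let $Lx$ list the node balances and the total flow on each arc. All entries of $L$ are $0$ or $\pm1$, so one may take $\log\chi_0=O(N\log N)$. Convex PLQ arc costs can thus be minimized in strongly polynomial time. Through the Beckmann potential [1], the same holds for computing Wardrop equilibria with nonnegative, continuous, nondecreasing, piecewise affine delays.

> **Convex quadratic programs.** Consider minimizing $\sum_kd_k\langle a_k,x\rangle^2+\langle c,x\rangle$ subject to $Cx\le b$, where $d\ge0$. For rational $C$ and $a_k$, the number of operations is polynomial in their bit size alone. The bound is independent of $b$, $c$ and $d$, and strict convexity is not required.

Both structural assumptions matter. With cubic costs the solution can be irrational. Without separability, the case $L=I$ already includes minimizing $\|Cx-b\|^2$ over $x\ge0$, so a cost-independent polynomial bound would solve Smale's ninth problem [16]. Our polynomials have large degrees, and we make no claim of practical efficiency.

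## 3 Cost-Independent Error Bounds

The first two lemmas are forms of the classical conformal decomposition and proximity arguments [12, 15]. We prove them with the constants that we need. In both, $W$ is either $\ker A$ or $\operatorname{ran}A^\top$.

**Lemma 3.1** (Conformal decomposition)**.** *Every $y\in\mathbb R^N$ can be written as $y=y^0+z^1+\dots+z^m$, with $m\le N$ and all terms conforming to $y$, such that $\|y^0\|\le\chi\,d(y,W)$ and*

$$0\ne z^k\in W,\qquad \|z^k\|\le\chi|z^k_j|\quad\text{whenever }z_j^k\ne0. \tag{8}$$

*Proof.* Call an index set $B$ a basis if $\mathbb R^B\oplus W=\mathbb R^N$, and let $P_B$ be the projection onto $\mathbb R^B$ along $W$. For $W=\ker A$ these projections are the matrices $A_B^{-1}A$, padded with zero rows. For $W=\operatorname{ran}A^\top$ they are the matrices $I-P^\top$, with $P$ one of the former. Every projection $P\ne0,I$ satisfies $\|I-P\|=\|P\|$. In both cases, therefore, $\|P_B\|\le\chi$ and $\|I-P_B\|\le\chi$.

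Let $C$ be the cone of vectors conforming to $y$. The polyhedron $(y+W)\cap C$ is pointed and contains $y$. Hence $y$ is a convex combination $y^0$ of its vertices plus at most $N$ extreme directions of $W\cap C$.

No nonzero vector of $W$ is supported within the support of a vertex. That support therefore lies in a basis $B$, and the vertex equals $P_By$. Its norm is at most $\chi\,d(y,W)$.

If $z$ is an extreme direction, every vector of $W$ supported within $\operatorname{supp}z$ is a multiple of $z$. Thus, for $z_j\ne0$, the set $\operatorname{supp}z\setminus\{j\}$ lies in a basis $B$. Then $z=(I-P_B)z$ is $z_j$ times the $j$th column of $I-P_B$, which gives (8). □

**Lemma 3.2** (Proximity)**.**

*(i) Let $\theta$ be separable, proper, closed and convex. Suppose that $y\in\operatorname{dom}\theta$ minimizes $\theta$ over $y+W$, and that $\theta$ attains a finite minimum over $y'+W$. Then some minimizer over $y'+W$ lies within $\chi\,d(y-y',W)$ of $y$.*

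*(ii) If (3) is solvable, $Ay=b$ and $v\in\partial\psi(y)$, then $d(v,V^\star)\le\chi\,d(v,\operatorname{ran}A^\top)$.*

*Proof.* (i) Let $\bar y$ be the minimizer over $y'+W$ nearest to $y$, and decompose $\bar y-y$ by Lemma 3.1. Suppose that a term $z=z^k$ occurs. Both $y+z$ and $\bar y-z$ lie coordinatewise between $y$ and $\bar y$. Separability and convexity give

$$\theta(y+z)+\theta(\bar y-z)\le\theta(y)+\theta(\bar y). \tag{9}$$

Since $\theta(y+z)\ge\theta(y)$, the point $\bar y-z$ is a minimizer nearer to $y$, a contradiction. Only the term $y^0$ remains, and the bound follows.

(ii) The point $v$ is a global minimizer of the separable function $\theta=\psi^*-\langle y,\cdot\rangle$. For $w\in\operatorname{ran}A^\top$ and $y^\star\in Y^\star$,

$$\theta(w)=\psi^*(w)-\langle y^\star,w\rangle\ge-\psi(y^\star),$$

with equality exactly when $w\in V^\star$. Apply (i) with $W=\operatorname{ran}A^\top$. □

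The next lemma shows that $R$ is an upper bound on the error of the trial point. It also shows that every solution is at a comparable distance from some finite bound.

**Lemma 3.3** (Two-sided error bound)**.** *Let (3) be solvable. Then the point $\hat y$ in Algorithm 1 exists, and the number $R$ defined there satisfies*

$$d(\hat y,Y^\star)\le R\le5N^2\chi^4\,\Phi(y^\star)\qquad\text{for every }y^\star\in Y^\star. \tag{10}$$

*Proof.* Let $Z=\{z\in\ker A:z_S=0\}$ and $Z_0=Z\cap\ker Q$. The set $y^\star+Z$ is feasible, so $\nabla\varphi(y^\star)\perp Z$. In particular $c\perp Z_0$. Consequently $\varphi$ attains its minimum on every translate of $Z$, any two such minimizers differ by an element of $Z_0$, and $Y^\star+Z_0=Y^\star$. The set over which step 1 minimizes $\varphi$ is a translate of $Z$, so $\hat y$ exists. Note that $\hat y\in[\alpha,\beta]$.

*First inequality.* Let $\bar y$ be the solution nearest to $\hat y$. Decompose $\bar y-\hat y$ by Lemma 3.1 with $W=\ker A$. The term $y^0$ has norm at most $\chi\|A\hat y-b\|$. Let $z$ be any other term.

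Suppose that $z\notin K$. Then, for some $i$, either $z_i>0$ and $\beta_i<\infty$, or $z_i<0$ and $\alpha_i>-\infty$. In the first case $\hat y_i<\bar y_i\le\beta_i$. Since $i\in S$, this forces $\hat y_i=\alpha_i$, so $|z_i|\le\omega$. The second case is symmetric. By (8), $\|z\|\le\chi\omega$.

Suppose now that $z\in K$. Both $\bar y+z$ and $\bar y-z$ are feasible, the latter because it lies coordinatewise between $\hat y$ and $\bar y$. Thus $\langle\nabla\varphi(\bar y),z\rangle=0$. Moreover $Qz\ne0$, since otherwise $\bar y-z$ would be a solution nearer to $\hat y$. Choose $j\in\operatorname{supp}z$ with $q_j$ largest. Then $q_j>0$, and $z/\|z\|_\infty$ is feasible in (7). By conformity,

$$q_jz_j^2\le\langle Q(\bar y-\hat y),z\rangle=-\langle\nabla\varphi(\hat y),z\rangle\le\nu_j\|z\|_\infty\le q_j\tau\|z\| .$$

Together with (8), this gives $\|z\|\le\chi^2\tau$. Summing over the terms yields

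$$d(\hat y,Y^\star)\le\chi\|A\hat y-b\|+N\max\{\chi\omega,\chi^2\tau\}\le R .$$

*Second inequality.* Fix $y^\star\in Y^\star$ and write $\Phi=\Phi(y^\star)$. Let $e$ equal $y^\star_S-a_S$ on $S$ and zero elsewhere, so that $\|e\|\le\sqrt N\Phi$. Put $y'=y^\star-e$.

The point $A\hat y$ is the projection of $b$ onto the affine set $\{Ay:y_S=a_S\}$. This set contains $Ay'=b-Ae$. Hence

$$\max\{\|A\hat y-b\|,\ \|A\hat y-Ay'\|\}\le\|Ae\|\le\chi\|e\|. \tag{11}$$

Let $\theta=\varphi+\iota_{\{y:\,y_S=a_S\}}$. The gradients of $\varphi$ at $y'$ and $y^\star$ agree outside $S$, so $y'$ minimizes $\theta$ over $y'+\ker A$. By Lemma 3.2(i) and (11), some minimizer $y''$ of $\theta$ over $\hat y+\ker A$ satisfies $\|y''-y'\|\le\chi^2\|e\|$. Since $\hat y-y''\in Z_0$, the point $y^\star+\hat y-y''$ is a solution. Therefore

$$\|\bar y-\hat y\|\le\|y^\star-y''\|\le2\chi^2\sqrt N\,\Phi .$$

Every $z$ feasible in (7) satisfies $\langle\nabla\varphi(\bar y),z\rangle\ge0$, and so

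$$-\langle\nabla\varphi(\hat y),z\rangle\le\langle Q(\bar y-\hat y),z\rangle\le q_j\sqrt N\,\|\bar y-\hat y\| .$$

Thus $\tau\le2N\chi^2\Phi$. Also $\|A\hat y-b\|_1\le N\chi\Phi$ by (11), and $\omega\le2\Phi$. Adding these three bounds proves (10). □

## 4 A Unified Complexity Analysis

We first analyze Algorithms 1 and 2 for an arbitrary approximate solver.

**Lemma 4.1** (Refinement)**.** *Under Assumption II, Algorithm 2 makes at most $N$ calls to $\mathrm{APPROX}$. It returns a point within $\varepsilon R$ of the solution set of its input problem.*

*Proof.* Each pass either returns or removes an index from $F$, so there are at most $N$ passes. We prove by induction that every completed pass leaves a solvable problem and moves the solution set by at most $\varepsilon R/N$ in Hausdorff distance. At the start of a pass, the current solution set $Y$ therefore contains a point $y^\star$ with $\|y^\star-y^\circ\|\le2R$.

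If $D=0$, then $q_F=0$ and $c_F=v^\circ_F$. Hence $v^\circ\in\partial\psi(y)$ for every $y$ in the box. In particular $v^\circ\in V^\star$, so the call in step 2 is valid. Its output minimizes $\psi$ over $y+\ker A$. Lemma 3.2(i) gives $d(y,Y)\le2\chi\eta R\le\varepsilon R/N$.

Let $D>0$. Define $v'$ to equal $\nabla\varphi(y^\star)$ on $F$ and $v^\circ$ elsewhere. Then $v'\in\partial\psi(y^\star)$ and $\|v'-v^\circ\|\le\rho+2\bar qR\le2D$. Lemma 3.2(ii) gives $d(v^\circ,V^\star)\le4\chi D$, so the call in step 3 is valid. Its output satisfies

$$\|y-y^\circ\|\le8R,\qquad\|Ay-b\|\le2\eta R,\qquad d(v,\operatorname{ran}A^\top)\le4\chi\eta D .$$

Let $Y'$ be the solution set after $b$ is replaced by $Ay$, and let $Y''$ be the solution set after coordinate $j$ is also frozen. Both sets are nonempty, because $y$ is feasible and (5) continues to hold. By Lemma 3.2(i), the Hausdorff distance between $Y$ and $Y'$ is at most $2\chi\eta R$. By Lemma 3.2(ii), the problem defining $Y'$ has a multiplier $v^\star$ with

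$$\|v-v^\star\|\le\zeta .$$

We claim that all points of $Y'$ have the same $j$th coordinate $\xi$, and that

$$|y_j-\xi|\le72N\chi^2\eta R. \tag{12}$$

*Case 1: $|v_j-\nabla_j\varphi(y)|>\zeta$.* Suppose that $v_j<\nabla_j\varphi(y)-\zeta$; the other sign is symmetric. Then $y_j=\alpha_j$ and $v_j^\star<q_j\alpha_j+c_j$. The $j$th summand of $\psi$ has such a subgradient only at $\alpha_j$. Hence $\xi=y_j$.

*Case 2: $|v_i-\nabla_i\varphi(y)|\le\zeta$ for all $i\in F$.* Since $v^\star$ is a candidate in the least-squares problem of step 1,

$$\rho\le\sqrt N\,\|(\nabla\varphi(y^\circ)-v^\star)_F\|\le\sqrt N\big(8\bar qR+\sqrt N\zeta+\zeta\big)\le8N\bar qR+\tfrac12D .$$

The last step uses $2N\zeta=8N\chi^2\eta D\le D/2$. It follows that $D\le18N\bar qR$, and in particular $q_j=\bar q>0$. The $j$th summand of $\psi$ is $\bar q$-strongly convex. Therefore $v^\star_j$ determines $\xi$, and $|y_j-\xi|\le\zeta/\bar q$. This proves (12).

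Let $e$ be the vector whose only possibly nonzero entry is $e_j=y_j-\xi$. Let $\theta$ be the function $\psi$ with coordinate $j$ frozen at $y_j$. Its sets of minimizers over $y+e+\ker A$ and over $y+\ker A$ are $Y'+e$ and $Y''$, respectively. By Lemma 3.2(i), the Hausdorff distance between $Y'$ and $Y''$ is at most $2\chi\|e\|$. The total movement in this pass is thus at most

$$2\chi\eta R+144N\chi^3\eta R\le\varepsilon R/N .$$

Finally, if $F$ becomes empty, the current solution set is $\{\alpha\}$. In either way of terminating, adding the errors of at most $N$ passes proves the lemma. □

**Theorem 4.2** (Finite termination)**.** *Let (3) be solvable, and let (4) and Assumption II hold. Three runs of Algorithm 1 produce a point of $Y^\star$ and a point of $V^\star$. In total they use $O(N^4)$ calls to $\mathrm{APPROX}$ and solve $O(N^4)$ consistent linear systems of order $O(N)$.*

*Proof.* Consider a pass of Algorithm 1 in which the values (7) are computed correctly. If $R=0$, then $\hat y$ is a solution by (10). Otherwise Lemma 4.1 gives a solution $y^\star$ with $\|y-y^\star\|\le\varepsilon R$. The function $\Phi$ is $1$-Lipschitz, so (6) and (10) imply

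$$\Phi(y)\ge\frac{R}{5N^2\chi^4}-\varepsilon R>\varepsilon R .$$

The deleted bound is therefore inactive at $y^\star$, and deleting it does not change $\partial\psi(y^\star)$. Thus $y^\star$ remains optimal, and both the optimal value and $V^\star$ are preserved. There are at most $2N$ deletions, and $R=0$ by (10) once no finite bound remains.

If $Q=0$, no values (7) are needed. Algorithm 1 then finds the optimal value with $O(N^2)$ calls and linear systems. This justifies step 2 for general $Q$ and gives the total count $O(N^4)$.

A first run returns a minimizer $\hat y$ of a relaxed problem with cost $\tilde\psi$, and

$$V^\star=\partial\tilde\psi(\hat y)\cap\operatorname{ran}A^\top .$$

In general $\hat y$ may violate a deleted bound. If $Q\succ0$, however, all the successive problems have the same unique minimizer, and $\hat y$ solves the input problem. We use this observation in the other two runs.

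The second run minimizes $\frac12\|v\|^2$ over $V^\star$. The set $\partial\tilde\psi(\hat y)$ is a box. Writing $A=[C,\pm I]$ after a permutation of columns, we have $\operatorname{ran}A^\top=\ker[I,\mp C^\top]$. The latter matrix satisfies (4), by the first paragraph of the proof of Lemma 3.1. This run therefore returns some $v^\star\in V^\star$.

The third run minimizes $\frac12\|y\|^2$ over $Y^\star=\{y\in\partial\psi^*(v^\star):Ay=b\}$. Since $\partial\psi^*(v^\star)$ is a box, this problem again has the form (3). □

### Approximate Solvers

It remains to implement Assumption II. Substitute $y=y^\circ+Ry'$ and use the cost

$$y'\mapsto\frac{\psi(y^\circ+Ry')-R\langle v^\circ,y'\rangle}{RD}.$$

This preserves the form (3) and the matrix $A$, and subgradients transform as $v=v^\circ+Dv'$. We may thus assume $y^\circ=v^\circ=0$ and $R=D=1$. Since $AA^\top\succeq I$, there are then $y^\star\in Y^\star$ and $v^\star=-A^\top u^\star\in V^\star$ with

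$$\|y^\star\|\le1,\qquad\|u^\star\|\le\|v^\star\|\le1. \tag{13}$$

Each coordinate of a proximal mapping of $\psi$ is a clipped affine function. One evaluation takes $O(N)$ operations, whatever the coefficients are.

The first solver is the member $\theta=2$, $\lambda=1$ of the family in [13], that is, the method of [2].

**Lemma 4.3** (Primal-dual solver)**.** *Let $\gamma=1/(2\chi)$ and $(y^0,u^0)=0$. The iteration*

$$y^{k+1}=\mathrm{prox}_{\gamma\psi}(y^k-\gamma A^\top u^k),\qquad u^{k+1}=u^k+\gamma\big(A(2y^{k+1}-y^k)-b\big)$$

*implements Assumption II in at most $\lceil18\chi^2/\eta^2\rceil$ steps.*

*Proof.* Put $z=(y,u)$ and

$$Tz=(\partial\psi(y)+A^\top u,\ b-Ay),\qquad P=\begin{pmatrix}I&-\gamma A^\top\\-\gamma A&I\end{pmatrix}.$$

Then $\frac12I\preceq P\preceq\frac32I$ and $s^k:=\gamma^{-1}P(z^k-z^{k+1})\in Tz^{k+1}$. Writing $\|z\|_P^2=\langle z,Pz\rangle$, monotonicity of $T$ gives

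$$\|z^{k+1}-z^\star\|_P^2\le\|z^k-z^\star\|_P^2-\|z^{k+1}-z^k\|_P^2 .$$

By (13), $\|z^0-z^\star\|_P^2\le3$. Hence $\|y^k\|\le1+\sqrt6<4$ and $\sum_k\|s^k\|^2\le18\chi^2$. Stop at the first $k$ with $\|s^k\|^2\le\eta^2$. Return $y^{k+1}$ and $v=s_1^k-A^\top u^{k+1}$, where $s^k_1$ is the primal block of $s^k$. □

The second solver uses the following consequence of the ellipsoid method [8, Thm. 4.3.13]. Suppose that a convex function on $\mathbb R^N$ has a global minimizer of norm at most $3$, and that an oracle returns rational approximations of its values to any requested accuracy. Then, for rational $\delta\in(0,1)$, a rational $\delta$-minimizer can be found in oracle time polynomial in $N$ and the bit size of $\delta$.

**Lemma 4.4** (Ellipsoid solver)**.** *Assumption II can be implemented with $\mathrm{poly}(N,\log\chi)$ operations. In the normalized variables the output is $y=\mathrm{prox}_{\lambda\psi}(w)$, where $\lambda=\eta/(6\chi)$ and $w$ is rational of bit size $\mathrm{poly}(N,\log\chi)$.*

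*Proof.* Consider the strongly convex function

$$G(w)=\min_y\Big\{\psi(y)+\tfrac1{2\lambda}\|y-w\|^2\Big\}+\tfrac\lambda2\|w\|^2+\tfrac1{2\lambda}\|Aw-b\|^2 .$$

Put $y=\mathrm{prox}_{\lambda\psi}(w)$, $v=(w-y)/\lambda\in\partial\psi(y)$ and $u=(Aw-b)/\lambda$. The gradient $\nabla G(w)=v+\lambda w+A^\top u$ is Lipschitz continuous with constant $\Lambda=3\chi^2/\lambda$.

Expanding $\langle y-y^\star,v-v^\star\rangle\ge0$ gives

$$\langle w,w-y^\star\rangle+\langle u,u-u^\star\rangle+\langle v,v-v^\star\rangle\le\lambda^{-1}\langle\nabla G(w),w-y^\star\rangle .$$

If $\|\nabla G(w)\|\le\lambda$, this and (13) imply

$$(\|w\|-1)^2+(\|u\|-\tfrac12)^2+(\|v\|-\tfrac12)^2\le\tfrac52 .$$

Thus $w$, $u$ and $v$ have norm at most $3$. Consequently

$$\|y\|\le4,\qquad\|Ay-b\|\le6\chi\lambda=\eta,\qquad d(v,\operatorname{ran}A^\top)\le4\lambda\le\eta,$$

as required. The same estimate shows that the minimizer of $G$ has norm at most $3$.

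Since $\|\nabla G\|^2\le2\Lambda(G-\min G)$, it suffices to find a $\delta$-minimizer of $G-G(0)$ with $\delta=\lambda^3/(6\chi^2)$. This function can be evaluated exactly with $O(N^2)$ operations, and

$$|G(w)-G(0)|\le\Lambda(\|w\|+3)^2 .$$

Bisection therefore gives the required rational approximations. Their bit sizes, and the number of operations used to find them, are polynomial in the size of the query, $N$ and $\log\chi$. Neither bound depends on the coefficients of (3). The quoted result completes the proof. □

*Proof of Theorem 2.1.* Suppose first that (1) has a solution. We apply Theorem 4.2 to (3) and recover $u^\star$ from $v^\star=-A^\top u^\star$ using the submatrix $-I$ of $A$.

(i) Use Lemma 4.4 for the approximate solves and Gaussian elimination for the linear systems.

(ii) Gaussian elimination can be performed in strongly polynomial time [5]. We check that bit sizes do not accumulate across passes.

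In Algorithm 1, the current problem is always the input problem with some bounds deleted. Hence $\hat y$ has polynomial size, and so do the data and values of (7) and the number $R$.

In Algorithm 2, $y^\circ$ and $R$ remain fixed. The quantities $v^\circ$ and $D$ are computed from $y^\circ,R,F,A,Q,c$ alone. They do not involve the updated vector $b$ or the frozen values.

By Lemma 4.4, each free coordinate of a returned point $y$ is obtained by a bounded number of operations from these quantities, the original bounds, $\lambda$, and a coordinate of $w$. Each frozen coordinate simply keeps its earlier value. Thus all the vectors $y$ and $Ay$ obey a single polynomial size bound, independent of the pass. The numbers inside each solver call then have polynomial size as well. The recursion has depth one and there are three runs, so (ii) follows.

(iii) Use Lemma 4.3. A product with any of the constraint matrices, or with its transpose, takes one product with $L$ or $L^\top$ and $O(N)$ further operations. Each linear system is consistent and is assembled from these matrices and diagonal matrices. In exact arithmetic, conjugate gradients on the normal equations solve it in $O(N)$ steps while storing $O(N)$ numbers [9].

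Finally, existence of a solution is decided by two auxiliary problems that are always solvable. The first minimizes $\sum_jd((Lx)_j,\operatorname{dom}h_j)$ over $x\in\operatorname{dom}g$. It has the form (1) with $O(N)$ pieces, and its value is zero exactly when (1) is feasible. The second minimizes $\langle c,z\rangle$ over $z\in K\cap\ker A\cap\ker Q$ with $\|z\|_\infty\le1$. It has the form (3), and its value is zero exactly when (5) holds. □

The integer proximity argument of [12] gives a further consequence.

**Corollary 4.5** (Integer variables)**.** *Let Assumption I(i) hold and let $L$ be totally unimodular. Suppose that (1) has a solution and that some integer point has finite cost. Then a minimizer over $\mathbb Z^n$ can be computed with $\mathrm{poly}(N)$ operations and $n+r$ evaluations of the floor function.*

*Proof.* Compute a solution $x^\star$ of (1) and put $\xi^\star=(x^\star,Lx^\star)$. Let $\xi=(x,Lx)$ be integral with finite cost. Apply Lemma 3.1 to $\xi-\xi^\star\in\ker[L,-I]$. By total unimodularity, each of the at most $n+r$ nonzero terms is a positive multiple of a vector with entries $0,\pm1$.

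If $\|\xi-\xi^\star\|_\infty>n+r$, one such vector $z$ has a coefficient greater than one. By (9) and optimality of $\xi^\star$, replacing $\xi$ with $\xi-z$ does not increase the cost. It also reduces $\|\xi-\xi^\star\|_1$ by at least one. We may therefore restrict attention to $\|\xi-\xi^\star\|_\infty\le n+r$.

Replace each univariate cost by its linear interpolant on the integers of its domain in this range, with value $+\infty$ beyond them. The new problem has $O((n+r)^2)$ pieces and is solved by Theorem 2.1. Its solution set is the intersection of $\ker[L,-I]$ with a bounded integer box determined by the computed multiplier. Starting from the computed solution, a vertex of this set is reached by at most $n+r$ moves along null vectors, each fixing another coordinate at a bound. This vertex is integral by total unimodularity, and so it solves the integer problem. □
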